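# CHANGES OF VARIABLE AND THE LIMITS OF DENSITY ESTIMATION FOR BLACK-BOX NETWORK MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The likelihood ratio density estimator (LRDE) is unbiased and converges at the canonical rate when a suitable change of variable is available. We prove a converse. The input has a known, smooth, rapidly decreasing density. The model can only be evaluated, at adaptively chosen points, and lies in a known uniformly Lipschitz class closed under maxima, minima, shifts, changes of unit, and limits. Then an unbiased density estimator with uniformly bounded variance and expected cost exists if and only if the class has a common change of variable. A convex program gives the best approximate change of variable and its defect $\rho\in[0,1]$. Suppose that the possible gradients form a set of dimension greater than 5, and that the second derivative of the output density obeys a fixed, sufficiently large bound. With $n$ evaluations, the minimax integrated square error is then of order $(\rho^2/n)^{4/5}$ for every $\rho>0$, with dimension-free asymptotic constants. The minimax square error at one point is of order $(\ln n)/n$ when $0<\rho<1$.

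## 1 INTRODUCTION

A simulation model turns a random vector $\mathbf Y$ with known distribution into an output $X=h(\mathbf Y)$, and we want the density $f$ of $X$. From $n$ independent outputs, a kernel density estimator (KDE) achieves a mean integrated square error (MISE) of $\mathcal O(n^{-4/5})$ when $f$ has two derivatives. This rate is optimal for such data (Tsybakov 2009). In a simulation we can also choose the inputs, and the question is how much this freedom is worth.

Several methods exploit it. Conditional Monte Carlo gives unbiased estimators, and hence the canonical rate $\mathcal O(n^{-1})$, when a suitable conditional density can be computed (L'Ecuyer et al. 2022). For sufficiently smooth models, preintegration (Gilbert et al. 2023) and surrogates (Ditkowski et al. 2020) can be faster still. Stratification and quasi-Monte Carlo provably improve the rate of the KDE in low dimension (Ben Abdellah et al. 2021).

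The likelihood ratio density estimator (LRDE) of Puchhammer and L'Ecuyer (2022), which builds on Laub et al. (2019) and L'Ecuyer and Puchhammer (2022), needs much less information about $h$. It requires a change of variable that removes $x$ from the event $\{h(\mathbf Y)\le x\}$. After that, it uses only the value of $h$, so one estimator serves a whole class of models. The generalized likelihood ratio method is closely related (Peng et al. 2018; Ren and Fu 2025). These papers give sufficient conditions for unbiasedness, and Puchhammer and L'Ecuyer note that they have no general rule for finding the change of variable. When none is found, it is unclear whether the obstacle lies in the method or in the problem.

We show that it lies in the problem, in the following setting. The input density is smooth and rapidly decreasing. The model is a black box from a uniformly Lipschitz class that is closed under limits and under the operations used to build networks. Each such class is described by a convex set $K$ of gradients. We associate with it a number $\rho\in[0,1]$, the error of the best approximate change of variable. An unbiased estimator with uniformly bounded variance and expected cost exists exactly when $\rho=0$, and the LRDE is then such an estimator. Table 1 gives the corresponding rates.

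Table 1: Minimax errors with $n$ adaptive evaluations, for $k=\dim K>5$ and a fixed, sufficiently large bound on $f''$.

| Change of variable | MISE | Mean square error at one point |
|---|---|---|
| exact, $\rho=0$ | $n^{-1-2/k}$ | $n^{-1-2/k}$ |
| approximate, $0<\rho<1$ | $(\rho^2/n)^{4/5}$ | $(\ln n)/n$ |
| none, $\rho=1$ | $n^{-4/5}$ | at least $n^{-4k/(5k-5)}$ |

Thus any positive defect, however small, brings back the exponent of the KDE. The most that any sampling scheme can then achieve is to multiply the effective sample size by about $1/\rho^2$, and a likelihood ratio control variate achieves it. The value at a single point behaves differently: for $0<\rho<1$, it misses the canonical rate by exactly one logarithm. To our knowledge, neither the necessity of the change of variable nor these sharp rates for approximate changes of variable were known.

The lower bounds start from the classical idea of hiding independent bumps in a function (Bakhvalov 1959; Novak 1988). The new ingredients are a duality that turns the defect into a direction for the bumps, a construction that keeps the output density smooth, and a nesting of the bumps that forces a binary search.

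Section 2 gives the setting, the estimators, and the main theorems. Section 3 proves the lower bounds. Section 4 treats an activity network and finds the optimal dependence on the dimension for monotone homogeneous models with Weibull inputs. Section 5 concludes.

## 2 DENSITY ESTIMATION FOR A CLASS OF MODELS

### 2.1 Setting

The following assumption holds throughout.

**Assumption 1** The density $f_{\mathbf Y}$ is a Schwartz function on $\mathbb R^d$: it is infinitely differentiable, and it and all its derivatives decrease faster than any power. Also, $\mathbb E\|\nabla\ln f_{\mathbf Y}(\mathbf Y)\|^2<\infty$.

This covers nondegenerate normal vectors, independent lognormal inputs, and the logarithms of independent Weibull or gamma inputs of any shape.

A nonempty set $\mathcal H$ of functions $h:\mathbb R^d\to\mathbb R$ is a *network class* if it has the following properties.

(N1) If $h,h'\in\mathcal H$, then $\mathcal H$ contains $\max(h,h')$, $\min(h,h')$, $h+c$, $h(\cdot+\mathbf z)$, and $\lambda h(\cdot/\lambda)$, for all $c\in\mathbb R$, $\mathbf z\in\mathbb R^d$, and $\lambda>0$.

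(N2) Every finite pointwise limit of a sequence in $\mathcal H$ belongs to $\mathcal H$.

(N3) The members of $\mathcal H$ have a common Lipschitz constant.

The operations in (N1) are waiting for both or for the first of two events, adding deterministic delays, and changing the time unit. For a nonempty compact convex set $K\subset\mathbb R^d$, let
$$\mathcal H(K)=\Big\{h:\ h(\mathbf y)-h(\mathbf y')\le\max_{\mathbf a\in K}\mathbf a\cdot(\mathbf y-\mathbf y')\ \text{ for all }\mathbf y,\mathbf y'\Big\}.$$
These are the Lipschitz functions whose gradient lies in $K$ almost everywhere.

**Proposition 1** The network classes are exactly the classes $\mathcal H(K)$.

*Proof.* Each $\mathcal H(K)$ satisfies (N1)–(N3). Conversely, let $\mathcal H$ be a network class and put $D(\mathbf y)=\sup_{h\in\mathcal H}[h(\mathbf y)-h(\mathbf 0)]$. This function is finite, subadditive, and positively homogeneous. It is therefore the support function of a compact convex set $K$, and $\mathcal H\subseteq\mathcal H(K)$.

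By (N3), a finite-valued infimum or supremum of members of $\mathcal H$ equals that of a countable subfamily, so it belongs to $\mathcal H$. In particular, $\mathcal H$ contains $\inf_h[h(\mathbf y)-h(\mathbf 0)]=-D(-\mathbf y)$. As in McShane (1934), every $h\in\mathcal H(K)$ satisfies $h(\mathbf y)=\sup_{\mathbf z}[h(\mathbf z)-D(\mathbf z-\mathbf y)]$, so it belongs to $\mathcal H$. □

**Example 1** If $K$ is the convex hull of the incidence vectors of some paths, then $\mathcal H(K)$ consists of all max–min expressions in the path lengths with deterministic delays, and their limits.

If $K$ is the simplex $\{\mathbf a\ge\mathbf 0:\mathbf 1\cdot\mathbf a=1\}$, then $\mathcal H(K)$ consists of the nondecreasing functions with $h(\mathbf y+t\mathbf 1)=h(\mathbf y)+t$. After taking logarithms of the inputs and the output, these are all the positive monotone models that are homogeneous of degree one. Longest paths, maximum flows, and lifetimes of coherent systems are of this type. □

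Fix $K$ and let $k\ge1$ be the dimension of its affine hull. An *$n$-run method* chooses points one after another, possibly at random, and observes $h$ at each. Its expected number of evaluations must be at most $n$ for every $h\in\mathcal H(K)$. It knows $K$ and $f_{\mathbf Y}$, and all other computation is free. This includes importance sampling, splitting, quasi-Monte Carlo, surrogates, and numerical conditioning.

For an integer $\beta\ge1$, a known bound $B$, and a point $x_0$, define
$$\mathrm{MISE}_n=\inf\ \sup_{\|f^{(\beta)}\|_2\le B}\mathbb E\|\hat f-f\|_2^2,\qquad \mathrm{MSE}_n=\inf\ \sup_{\|f^{(\beta)}\|_\infty\le B}\mathbb E[\hat f(x_0)-f(x_0)]^2 .$$
The infima are over $n$-run methods. The suprema are over the models in $\mathcal H(K)$ whose output has a density with the stated bound, and the norms are taken over $\mathbb R$. Since constants can be added to $h$, we take $x_0=0$. We write
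$$\theta=2\beta/(2\beta+1)$$
for the exponent of the KDE. The positive constants $c_\beta,C_\beta$ depend only on $\beta$. Other constants may depend on $K,f_{\mathbf Y},\beta,B$, but not on $n$ or $h$. Their values may change from line to line.

### 2.2 The LRDE with an exact change of variable

We select the change of variable $\mathbf y=\mathbf z+x\mathbf v$ by solving the convex program
$$\rho=\min_{\mathbf v\in\mathbb R^d}\ \max_{\mathbf a\in K}|1-\mathbf v\cdot\mathbf a| . \tag{1}$$
It is a linear program when $K$ is a polytope. The minimum is attained, because $\mathbf v$ can be restricted to the span of $K$. We call $\rho\in[0,1]$ the *defect*. By separation, $\rho=0$ exactly when $\mathbf 0$ is outside the affine hull of $K$, and $\rho=1$ exactly when $\mathbf 0\in K$.

For a minimizer $\mathbf v$, every $h\in\mathcal H(K)$ satisfies
$$(1-\rho)t\le h(\mathbf y+t\mathbf v)-h(\mathbf y)\le(1+\rho)t\qquad(t>0). \tag{2}$$
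Let $S=\mathbf v\cdot\nabla\ln f_{\mathbf Y}(\mathbf Y)$ be the score and put $I=\mathbb E[S^2]$.

If $\rho=0$, the cdf of $X$ is $F(x)=\int\mathbb I[h(\mathbf z)\le0]f_{\mathbf Y}(\mathbf z+x\mathbf v)\,\mathrm d\mathbf z$. Differentiation gives
$$f(x)=\mathbb E\big[\mathbb I[h(\mathbf Y)\le x]\,S\big]. \tag{3}$$
This is the LRDE of Puchhammer and L'Ecuyer (2022). It costs one evaluation and its variance is at most $I$.

It can be improved by conditioning and stratifying. Fix $\mathbf a_0$ in the relative interior of $K$ and put $s=\mathbf a_0\cdot\mathbf y$. Let $\mathbf z\in\mathbb R^k$ be orthonormal coordinates of the projection of $\mathbf y$ on the span of $K-K$. Every model has the form $h=s+\psi(\mathbf z)$, where $\psi$ has Lipschitz constant at most $\operatorname{diam}K$. Since $\rho=0$, the vector $\mathbf a_0$ is outside that span. Hence $(s,\mathbf z)$ has a Schwartz density $p$, and
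$$f(x)=\int p(x-\psi(\mathbf z),\mathbf z)\,\mathrm d\mathbf z . \tag{4}$$
In particular, $\|f^{(\beta)}\|_2$ and $\|f^{(\beta)}\|_\infty$ are bounded uniformly over the class.

Substitute $z_i=\tan(\pi(u_i-1/2))$ in (4). By the rapid decrease of $p$ and $\nabla p$, the new integrand is a Lipschitz map from $(0,1)^k$ into both $L^2(\mathbb R)$ and $L^\infty(\mathbb R)$, uniformly in $h$. Take one uniform point in each of $\lfloor n^{1/k}\rfloor^k$ equal subcubes, as in Haber (1966). This gives an unbiased estimator whose integrated and pointwise variances are
$$\mathcal O(n^{-1-2/k}). \tag{5}$$

### 2.3 The LRDE with an approximate change of variable

When $\rho>0$, the estimator in (3) can be biased. We use the likelihood ratio identity as a control variate for a KDE instead.

Fix a smooth, compactly supported kernel $\kappa$ with integral 1 and vanishing moments of orders $1,\dots,\beta-1$. Put $\kappa_b(x)=\kappa(x/b)/b$, and let $G$ be the convolution of $\kappa_b$ with $e^{-x}\mathbb I[x\ge0]$. Exponential localization of this kind appears in Kohatsu-Higa and Pettersson (2002). We have $G+G'=\kappa_b$, and Young's inequality and Plancherel's identity give
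$$\|G\|_2\le\|\kappa\|_1,\qquad\|G'\|_2\le\|\kappa\|_2\,b^{-1/2},\qquad\|G''\|_2\le\|\kappa'\|_2\,b^{-3/2}.$$
Write $X_u=h(\mathbf Y+u\mathbf v)$. Let $t=b^{3/2}$, and let $U$ be uniform on $(0,1)$ and independent of $\mathbf Y$. With three evaluations we compute
$$\hat f(x)=\kappa_b(x-X_0)+\frac{G(x-X_t)-G(x-X_0)}{t}+G(x-X_{Ut})\,S . \tag{6}$$

**Proposition 2** For $n\ge3$, $h\in\mathcal H(K)$, and $\|f^{(\beta)}\|_2\le B$, the average of $\lfloor n/3\rfloor$ independent copies of (6) has MISE at most
$$C_\beta\Big(B^2b^{2\beta}+\frac{\rho^2}{nb}+\frac{1+I}{n}\Big).$$

*Proof.* We have $\mathbb E\,G(x-X_u)=\int G(x-h(\mathbf y))f_{\mathbf Y}(\mathbf y-u\mathbf v)\,\mathrm d\mathbf y$, whose derivative in $u$ is $-\mathbb E[G(x-X_u)S]$. Integrating over $[0,t]$ shows that the last two terms of (6) have opposite means. So $\mathbb E\hat f=\kappa_b*f$. By Taylor's formula and Minkowski's inequality, the bias has $L^2$ norm at most $C_\beta Bb^\beta$.

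By (2), $X_t-X_0=tD$ with $|1-D|\le\rho$. The first two terms of (6) therefore add up to
$$G(x-X_0)+(1-D)G'(x-X_0)+R(x),\qquad\|R\|_2\le tD^2\|G''\|_2/2\le2\|\kappa'\|_2 .$$
Hence $\|\hat f\|_2\le C_\beta(\rho b^{-1/2}+1+|S|)$, which bounds the integrated variance. □

At a single point we can do better, by locating the level set along lines parallel to $\mathbf v$. This is a numerical form of conditioning.

**Proposition 3** If $\rho<1$, then $\mathrm{MSE}_n=\mathcal O((\ln n)/n)$.

*Proof.* Write $\mathbf y=\mathbf z+s\mathbf v$ with $\mathbf z\perp\mathbf v$. Let $p$ be the input density in these coordinates and put $P(s,\mathbf z)=\int_{-\infty}^sp(t,\mathbf z)\,\mathrm dt$. Let $f_{\mathbf Z}$ be the density on $\mathbf v^\perp$ proportional to $(1+\|\mathbf z\|)^{-d}$. Assumption 1 gives $p(s,\mathbf z)\le Cf_{\mathbf Z}(\mathbf z)(1+|s|)^{-3}$.

By (2), the equation $h(\mathbf z+s\mathbf v)=x$ has a unique root $s(x,\mathbf z)$, which is Lipschitz in $x$ with constant $1/(1-\rho)$. Since $F(x)=\int P(s(x,\mathbf z),\mathbf z)\,\mathrm d\mathbf z$, we get $\|f\|_\infty\le C$. Together with $\|f^{(\beta)}\|_\infty\le B$, the Landau–Kolmogorov interpolation inequality gives $\|f'\|_\infty\le C$.

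Take $b=n^{-1/2}$ and draw $\mathbf Z$ from $f_{\mathbf Z}$. The random variable
$$\frac{P(s(b,\mathbf Z),\mathbf Z)-P(s(0,\mathbf Z),\mathbf Z)}{b\,f_{\mathbf Z}(\mathbf Z)}$$
is bounded by a constant and has mean $f(0)+\mathcal O(b)$. Bisection finds the two roots, clipped to $[-n,n]$, to within $1/n$ in $\mathcal O(\ln n)$ evaluations. Using these approximations changes the variable by $\mathcal O(1/(nb))=\mathcal O(n^{-1/2})$. It remains to average $\lfloor cn/\ln n\rfloor$ independent copies. □

### 2.4 Optimality

The main results say that these estimators cannot be improved by more than constant factors.

**Theorem 1** Suppose Assumption 1 holds and $k>2\beta+1$. There is $B_0=B_0(K,f_{\mathbf Y},\beta)$ such that the following statements hold for each $B\ge B_0$ and all sufficiently large $n$.

(i) If $\rho=0$, then $\mathrm{MISE}_n\asymp\mathrm{MSE}_n\asymp n^{-1-2/k}$. This part holds for every $k\ge1$.

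(ii) If $\rho>0$, then
$$c_\beta\,B^{2-2\theta}(\rho^2/n)^{\theta}\ \le\ \mathrm{MISE}_n\ \le\ C_\beta\,B^{2-2\theta}(\rho^2/n)^{\theta}.$$

(iii) If $0<\rho<1$, then $\mathrm{MSE}_n\asymp(\ln n)/n$.

(iv) If $\rho=1$, then $\mathrm{MSE}_n\ge c\,n^{-\theta k/(k-1)}$, where $\theta k/(k-1)<1$.

**Theorem 2** Under Assumption 1, the following are equivalent for every $k\ge1$.

(a) There is a vector $\mathbf v$ with $h(\mathbf z+x\mathbf v)=h(\mathbf z)+x$ for all $h\in\mathcal H(K)$, $\mathbf z$, and $x$. That is, $\rho=0$.

(b) For some finite $n$, an $n$-run method is unbiased for $f(x_0)$, with uniformly bounded variance, on all models in $\mathcal H(K)$ whose output density is infinitely differentiable.

If $k>2\beta+1$ and $B\ge B_0$, the equivalence remains true when (b) is required only for the models with $\|f^{(\beta)}\|_\infty\le B$.

The upper bounds in Theorem 1 follow from (5), from Proposition 2 with $b^{2\beta+1}=\rho^2/(nB^2)$, and from Proposition 3. The implication from (a) to (b) is (3).

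## 3 LOWER BOUNDS FOR ALL METHODS

All models constructed in this section are infinitely differentiable. The information that we disclose at each evaluation determines $h$ in a neighborhood of the point. The lower bounds therefore also hold when each run returns all the derivatives of $h$.

### 3.1 Three Lemmas

The first lemma is Bakhvalov's averaging argument, with a truncation that will enforce the bound $B$.

**Lemma 1** Let a model be determined by finitely many independent, finite-valued hidden variables. Among them, let $\omega_1,\dots,\omega_N$ have mean 0 and variance 1. Suppose the quantity to be estimated is $t_0+u\sum_j\omega_je_j$, where $u>0$ and $t_0,e_j$ are fixed elements of a Hilbert space with $\|e_j\|\ge1$.

Suppose the evaluations requested by a method can be answered by disclosing hidden variables one at a time, each selected on the basis of the requested points and the earlier disclosures. Suppose that, on average, at most $N/2$ of the $\omega_j$ are disclosed.

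(a) The mean square error is at least $u^2N/2$ for some model.

(b) Let $M\ge\|\sum_j\omega_je_j\|$ be a function of the hidden variables with $\mathbb E M^4\le12N^2$. Then the mean square error is at least $u^2N/4$ for some model with $M^2\le192N$.

*Proof.* Given the disclosures and the random numbers of the method, the undisclosed variables are still independent with their original laws. Each undisclosed $\omega_j$ contributes at least $u^2$ to the conditional variance of the target. The error averaged over the models is thus at least $u^2N/2$, which gives (a).

For (b), apply this average bound to the estimate projected on the ball with center $t_0$ and radius $u\sqrt{192N}$. When $M^2\le192N$, the projection does not increase the error. Otherwise the projected error is at most $2uM$. These other models contribute at most $4u^2\,\mathbb EM^4/(192N)\le u^2N/4$ to the average. □

The second lemma is the dual of (1). It says that the class leaves room to change the speed at which level sets are crossed, by an amount proportional to $\rho$.

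**Lemma 2** If $\rho>0$, the affine hull $V$ of $K$ is a linear subspace. There is $\mathbf w\ne\mathbf 0$ such that $\lambda\mathbf w$ lies in the relative interior of $K$ whenever $|\lambda-1|\le\rho/2$.

*Proof.* Since $\rho>0$, we have $\mathbf 0\in V$. Put $r=3\rho/4$ and consider the convex hull of the points $\pm(1,\mathbf a)$, $\mathbf a\in K$. If it did not contain $(r,\mathbf 0)$, separation would give $(\alpha,\mathbf v)$ with $\max_{\mathbf a\in K}|\alpha-\mathbf v\cdot\mathbf a|<\alpha r$. Then $\alpha>0$, and $\mathbf v/\alpha$ would contradict (1).

So there are $\mathbf a,\mathbf a'\in K$ with $(1+r)\mathbf a=(1-r)\mathbf a'$. For $\mathbf w_0=\mathbf a'/(1+r)$, both $(1-r)\mathbf w_0$ and $(1+r)\mathbf w_0$ lie in $K$. Take $\mathbf w=(1-\varepsilon)\mathbf w_0+\varepsilon\mathbf a_0$, with $\mathbf a_0$ in the relative interior of $K$. Then
$$\lambda\mathbf w=\lambda\varepsilon\,\mathbf a_0+(1-\lambda\varepsilon)\,\frac{\lambda(1-\varepsilon)}{1-\lambda\varepsilon}\,\mathbf w_0 .$$
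For small $\varepsilon$, the fraction lies in $[1-r,1+r]$ whenever $|\lambda-1|\le\rho/2$. So $\lambda\mathbf w$ is in the relative interior. Since $k\ge1$, we can choose $\mathbf a_0$ so that $\mathbf w\ne\mathbf 0$. □

For $\rho>0$, we now put $s=\mathbf w\cdot\mathbf y$ and let $\mathbf z\in\mathbb R^{k-1}$ be orthonormal coordinates of the projection of $\mathbf y$ on $V\cap\mathbf w^\perp$. Let $p$ be the Schwartz density of $(s,\mathbf z)$, let $P(s,\mathbf z)=\int_{-\infty}^sp(t,\mathbf z)\,\mathrm dt$, and let $f_0$ be the density of $s$. The third lemma perturbs the model $h=s$ so that the density depends linearly on the perturbation.

**Lemma 3** Let $\rho>0$ and let $E$ be a compact subset of $\{p>0\}$. There is $\eta>0$ with the following property. Let $\Psi(x,\mathbf z)$ be smooth and supported in $E$, with
$$|\Psi|\le\eta,\qquad\|\nabla_{\mathbf z}\Psi\|\le\eta,\qquad|\partial_x\Psi|\le\rho p/4 . \tag{7}$$
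Put $A=0$ outside $E$, and on $E$ let $A(x,\mathbf z)$ be the solution near zero of
$$P(x+A,\mathbf z)=P(x,\mathbf z)+\Psi(x,\mathbf z). \tag{8}$$
Then $x\mapsto x+A(x,\mathbf z)$ is an increasing diffeomorphism. Its inverse, evaluated at $s$, defines a model $h\in\mathcal H(K)$ with output density
$$f(x)=f_0(x)+\int\partial_x\Psi(x,\mathbf z)\,\mathrm d\mathbf z . \tag{9}$$
If $\rho=1$, the last condition in (7) can be weakened to $\partial_x\Psi\ge-p/4$.

*Proof.* The density $p$ is bounded below on a neighborhood of $E$. For small $\eta$, the implicit function theorem gives a smooth $A$ with $|A|\le C\eta$. Differentiating (8) gives, on $E$,
$$1+\partial_xA=\frac{p(x,\mathbf z)+\partial_x\Psi(x,\mathbf z)}{p(x+A,\mathbf z)}>0,\qquad\|\nabla_{\mathbf z}A\|\le C\eta .$$
As $\eta\to0$, the ratio $p(x,\mathbf z)/p(x+A,\mathbf z)$ tends to 1 uniformly on $E$. So $\lambda=1/(1+\partial_xA)$ satisfies $|\lambda-1|\le\rho/2$ for small $\eta$.

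Regard $\nabla_{\mathbf z}A$ as a vector in $V$. Then $\nabla h=\lambda(\mathbf w-\nabla_{\mathbf z}A)$, which lies in $K$ for small $\eta$ by Lemma 2. Under the weaker condition for $\rho=1$, we have $0<\lambda\le3/2$. This suffices, because $K$ is convex and contains $\mathbf 0$.

Finally, $F(x)=\int P(x+A(x,\mathbf z),\mathbf z)\,\mathrm d\mathbf z$, so (8) gives (9). □

### 3.2 The Integrated Error

We prove the lower bound in Theorem 1(ii). The bandwidth $b\asymp n^{-1/(2\beta+1)}$ is chosen at the end.

Take a compact $E\subset\{p>0\}$ whose interior has probability greater than $3/4$. Cut $\mathbb R^k$ into slabs $ib<x<(i+1)b$. Cut each slab into boxes whose $\mathbf z$-sections are cubes of side $\Lambda b$, where $\Lambda$ is a large constant. Keep the boxes contained in $E$.

Fix a smooth function $0\le\chi\le1$, compactly supported in $(0,1)^{k-1}$, with $\int\chi\ge3/4$. For a box $Q$, let $\chi_Q(\mathbf z)$ be its copy rescaled to the section of $Q$, and put
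$$p_Q=\inf_Qp,\qquad m_Q=b\,p_Q\int\chi_Q .$$
For small $b$ we have $\sum_Qm_Q\ge1/2$. Moreover $\max_Qm_Q=\mathcal O(b^k)=o(1/n)$, because $k>2\beta+1$.

Let $\mu=1/(10n)$. Within each slab, collect boxes into groups whose total $m_Q$ lies in $[\mu,2\mu]$, leaving a remainder smaller than $\mu$. Only $\mathcal O(1/b)=o(n)$ slabs meet $E$, so for large $n$ there are at least $2n$ groups. Keep $N=2n$ of them, with totals $m_1,\dots,m_N$, and give them independent uniform signs $\omega_j$.

Fix a nonzero smooth $\zeta$, compactly supported in $(0,1)$, with $|\zeta'|\le1$. On a box $Q$ of group $j$ in slab $i$, set
$$\Psi(x,\mathbf z)=\omega_j\,\frac{\rho\mu}{4m_j}\,p_Q\,b\,\zeta(x/b-i)\,\chi_Q(\mathbf z),$$
and set $\Psi=0$ elsewhere. Then $|\partial_x\Psi|\le\rho p/4$, $|\Psi|=\mathcal O(b)$, and $\|\nabla_{\mathbf z}\Psi\|=\mathcal O(1/\Lambda)$. So (7) holds for large $\Lambda$ and $n$.

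The map $x\mapsto x+A$ is increasing and is the identity near the boundary of each box, so it preserves each box. An evaluation of $h$ can therefore be answered by disclosing at most one sign.

By (9), group $j$ adds $\omega_j\,\rho\mu\,\zeta'(x/b-i)/(4b)$ to the density. Hence $f=f_0+u\sum_j\omega_je_j$, with unit vectors $e_j\in L^2(\mathbb R)$ and
$$u^2=\rho^2\mu^2\|\zeta'\|_2^2/(16b).$$
Put $M=\|\sum_j\omega_je_j\|_2$. Then $\mathbb EM^4=N^2+2\sum_{j\ne j'}\langle e_j,e_{j'}\rangle^2\le3N^2$. The $e_j$ coincide within a slab and have disjoint supports in different slabs. When $M^2\le192N$, it follows that
$$\|(f-f_0)^{(\beta)}\|_2^2=\frac{\|\zeta^{(\beta+1)}\|_2^2}{\|\zeta'\|_2^2}\,\frac{u^2M^2}{b^{2\beta}}\le\frac{C_\beta\,\rho^2}{n\,b^{2\beta+1}} .$$
Choose $b$ to make the right side equal to $B^2/4$. For $B\ge2\|f_0^{(\beta)}\|_2$, these models satisfy $\|f^{(\beta)}\|_2\le B$. Lemma 1(b) gives
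$$\mathrm{MISE}_n\ge u^2N/4\ge c_\beta\,B^{2-2\theta}(\rho^2/n)^\theta .\qquad\square$$

### 3.3 The Logarithmic Loss at One Point

We prove that $\mathrm{MSE}_n\ge c(\ln n)/n$ whenever $\rho>0$ and $k>2\beta+1$. The value $f(0)$ will depend on one sign in each of $N$ tubes, and reaching that sign will require a search through $L\asymp\ln n$ nested boxes.

*Construction.* After adding a constant to $s$, choose a closed cube $E=[-r_0,r_0]\times Z$ on which $p>0$. Divide $Z$ into $N$ equal cubes of side $\tau\asymp N^{-1/(k-1)}$. A *tube* is the product of $\mathbb R$ with one of these cubes. For a constant $\Lambda\ge4$, put $r_l=\tau\Lambda^{-l}$.

In cube $j$, let $Z_{jl}$ be the concentric open cube of side $\tau-\sum_{1\le i<l}r_i$, which is at least $\tau/2$. Put $Q_{jl}=(-r_l,r_l)\times Z_{jl}$. Choose smooth functions $0\le\chi_{jl}\le1$, compactly supported in $Z_{jl}$ and equal to 1 on $Z_{j,l+1}$, with $\|\nabla\chi_{jl}\|\le C/r_l$. We take them to be translates of each other as $j$ varies, so their integral $m_l\asymp1/N$ does not depend on $j$.

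Fix a smooth $0\le\phi\le1$, compactly supported in $(-1,1)$ and equal to 1 on $[-1/2,1/2]$. Put $\phi_l=\phi$ for $l<L$ and $\phi_L(t)=t\phi(t)$. With independent uniform signs $\sigma_{jl}$, define
$$\Psi(x,\mathbf z)=\varepsilon\sum_{j=1}^N\sum_{l=1}^L\sigma_{jl}\,r_l\,\phi_l(x/r_l)\,\chi_{jl}(\mathbf z).$$
For $l<L$, term $(j,l)$ is constant on $Q_{j,l+1}$, which contains the supports of all later terms of that tube. At each point, at most one term therefore has a nonzero gradient. Thus $|\Psi|+\|\nabla\Psi\|\le C\varepsilon$, with $C$ independent of $N$, $L$, and $\Lambda$. Fix $\varepsilon$ so that (7) holds, and then fix $\Lambda>\max(4,\|p\|_\infty/\varepsilon)$.

*Information from an evaluation.* Fix a tube $j$ and a level $l<L$. Let $W_{l+1}$ be the image of $Q_{j,l+1}$ under the bijection $(x,\mathbf z)\mapsto(x+A,\mathbf z)$ of the tube. Outside $Q_{j,l+1}$ and near its boundary, this bijection depends only on $\sigma_{j1},\dots,\sigma_{jl}$. These signs therefore determine the set $W_{l+1}$, and they determine $h$ near every point of the tube outside it.

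By (8), every $(s,\mathbf z)\in W_{l+1}$ satisfies
$$\Big|P(s,\mathbf z)-P(0,\mathbf z)-\varepsilon\sum_{i\le l}\sigma_{ji}r_i\Big|\le\|p\|_\infty r_{l+1}<\varepsilon r_l .$$
So, given the first $l-1$ signs, the two sets $W_{l+1}$ obtained from $\sigma_{jl}=\pm1$ are disjoint.

We answer an evaluation in tube $j$ by reading $\sigma_{j1},\sigma_{j2},\dots$ in order. We stop at the first $l$ for which the point lies outside $W_{l+1}$, or at $l=L$. By the disjointness, each newly disclosed sign stops the reading with conditional probability at least $1/2$. Hence each evaluation discloses at most two new signs in conditional expectation, and an $n$-run method sees at most $2n$ signs on average.

The last sign $\omega_j=\sigma_{jL}$ is disclosed only after all the other signs of its tube. On average, at most $2n/L$ of the $\omega_j$ are therefore disclosed.

*The density.* Put $\Omega_l=\sum_j\sigma_{jl}$. By (9),
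$$f(x)=f_0(x)+\varepsilon\sum_{l=1}^Lm_l\,\Omega_l\,\phi_l'(x/r_l),\qquad f(0)=f_0(0)+\varepsilon m_L\sum_j\omega_j . \tag{10}$$
Let $M=\sum_l\Lambda^{l-L}|\Omega_l|$, which is at least $|\Omega_L|$. Minkowski's inequality gives $\mathbb EM^4\le3(4/3)^4N^2\le12N^2$. Since $r_l^{-\beta}\le r_L^{-\beta}\Lambda^{l-L}$, the models with $M^2\le192N$ satisfy
$$\|(f-f_0)^{(\beta)}\|_\infty\le CN^{-1}r_L^{-\beta}M\le C\,N^{\beta/(k-1)-1/2}\,\Lambda^{\beta L}. \tag{11}$$

Take $L=\lfloor c_1\ln n\rfloor$, and let $N$ be the smallest $(k-1)$th power of an integer that is at least $4n/L$. The exponent of $N$ in (11) is negative, so (11) tends to zero if $c_1$ is small enough. These models then obey the bound $B$ for large $n$, provided $B>\|f_0^{(\beta)}\|_\infty$. Lemma 1(b) with $u=\varepsilon m_L\asymp1/N$ gives
$$\mathrm{MSE}_n\ge c/N\asymp(\ln n)/n .$$
This completes the proof of Theorem 1(iii). □

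*Proof of Theorem 2.* It remains to show that (b) fails when $\rho>0$. If (b) held, averaging independent copies would give $n$-run methods with worst-case mean square error $\mathcal O(1/n)$.

Use the construction above with a single tube of fixed width and $L=4n$. When $k=1$, omit the variable $\mathbf z$ and take $\tau=r_0$. All the densities (10) are infinitely differentiable, and $m_L$ is bounded below. Lemma 1(a) gives a positive lower bound on the error that does not depend on $n$, a contradiction. The last assertion of the theorem follows from the bound $\mathrm{MSE}_n\ge c(\ln n)/n$ just proved. □

### 3.4 The Cases $\rho=1$ and $\rho=0$

*Proof of Theorem 1(iv).* When $\mathbf 0\in K$, a model can be almost flat, so a few tubes can carry a large share of the density at 0.

Take $E$ and the tubes as in Section 3.3, now with $2n\le N\le Cn$, and write $\chi_j=\chi_{j1}$. Define $b$ by $b^{2\beta+1}=\tau^k$ and put $q=b/\tau$. Since $k>2\beta+1$, we have $q\to0$. Also, $Nq\asymp b^{-2\beta}\to\infty$. Let $\xi_j$ be independent Bernoulli variables with mean $q$, and set
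$$\Psi(x,\mathbf z)=\varepsilon\tau\,\Phi(x)\sum_j(\xi_j-q)\chi_j(\mathbf z),\qquad\Phi(x)=\phi(x/r_0)\arctan(x/b).$$
We have $\Phi'(0)=1/b$, $-C\le\Phi'\le C/b$, and $|\Phi^{(\beta+1)}|\le Cb^{-\beta-1}$. Because $\tau q=b$, it follows that $\partial_x\Psi\ge-C\varepsilon$ for both values of $\xi_j$. Also, $|\Psi|+\|\nabla_{\mathbf z}\Psi\|\le C\varepsilon$. For a small fixed $\varepsilon$, Lemma 3 applies with its weakened condition. Each evaluation discloses at most one $\xi_j$.

Put $\omega_j=(\xi_j-q)/\sqrt{q(1-q)}$ and $M=|\sum_j\omega_j|$. For large $n$,
$$\mathbb EM^4\le3N^2+N/(q(1-q))\le12N^2 .$$
By (9), $f=f_0+u\,b\,\Phi'\sum_j\omega_j$ with $u\asymp\tau^k\sqrt q/b$, so that $u^2N\asymp b^{2\beta}$. When $M^2\le192N$, we get $\|(f-f_0)^{(\beta)}\|_\infty\le Cb^{-\beta}uM\le C'$, where $C'$ does not depend on $B$. For $B\ge C'+\|f_0^{(\beta)}\|_\infty$, Lemma 1(b) gives
$$\mathrm{MSE}_n\ge cb^{2\beta}=c\,\tau^{k\theta}\asymp n^{-\theta k/(k-1)} .\qquad\square$$

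*Proof of the lower bound in Theorem 1(i).* Return to the coordinates of (4), and take $B_0$ large enough for the whole class to satisfy both smoothness bounds. After shifting $s$, choose a cube $[-r_0,r_0]\times Z$ on which $\partial_sp\ge c>0$. Divide $Z$ into $N$ equal cubes of side $\tau$, with $2n\le N\le Cn$. Place in each a rescaled copy $\chi_j$ of a fixed nonzero, nonnegative smooth bump.

For small fixed $\varepsilon$ and independent uniform signs, $\psi=\varepsilon\tau\sum_j\omega_j\chi_j$ gives a model in $\mathcal H(K)$, because $\mathbf a_0$ is in the relative interior of $K$. Each evaluation discloses at most one sign. By (4), $f$ is affine in the signs, and the coefficient of $\omega_j$ is
$$\tfrac12\int\big[p(x-\varepsilon\tau\chi_j(\mathbf z),\mathbf z)-p(x+\varepsilon\tau\chi_j(\mathbf z),\mathbf z)\big]\,\mathrm d\mathbf z .$$
Its absolute value is at least $c\tau^{k+1}$ for $|x|\le r_0/2$. By Lemma 1(a), both risks are at least $cN\tau^{2k+2}\asymp n^{-1-2/k}$. □

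## 4 EXAMPLES: STOCHASTIC NETWORKS

### 4.1 A Stochastic Activity Network

Take the network with 11 links and six paths from Puchhammer and L'Ecuyer (2022), with independent lognormal link lengths, and let $\beta=2$. Let $K$ be the convex hull of the six incidence vectors, which has dimension 4. The indicator $\mathbf v$ of a cut that meets each path once solves (1) with $\rho=0$. The LRDE of that cut is thus unbiased for every way of combining the path lengths by maxima, minima, and delays. By Theorem 1(i), the minimax MISE over this class is of order $n^{-3/2}$.

Now allow each link length to enter a path with any factor in $[1,1+\gamma]$, where $\gamma>0$. The enlarged set $K$ has dimension 11. It contains a pair $\mathbf a$ and $(1+\gamma)\mathbf a$, so $\rho\ge\gamma/(2+\gamma)$. The vector $2\mathbf v/(2+\gamma)$ attains this value.

For every $\gamma>0$, Theorem 2 now rules out an unbiased estimator with uniformly bounded variance and cost. For $B\ge B_0$, the minimax MISE is of order $(\rho^2/n)^{4/5}$, and the minimax error at one point is of order $(\ln n)/n$. For $\gamma=0.1$ we get $\rho=1/21$. The leading variance term in Proposition 2 is then 441 times smaller than it is for $\rho=1$.

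### 4.2 Large Networks with Weibull Inputs

The constants in Theorem 1(i) depend on $d$. We now determine the dependence on $d$ for the scaling change of variable, at budgets up to $e^{c\sqrt d}$.

Let $K$ be the simplex of Example 1, and let the $e^{Y_j}$ be independent Weibull variables with scale 1 and shape $\alpha$. Thus $X$ is the logarithm of a monotone homogeneous output. The score for $\mathbf v=\mathbf 1$ is $S=\alpha(d-\sum_je^{\alpha Y_j})$, whose variance is $\alpha^2d$.

Put $T=\alpha^{-1}\ln\sum_je^{\alpha Y_j}$. Then $e^{\alpha T}$ has a gamma distribution with shape $d$, and it is independent of $\mathbf Y-T\mathbf 1$. Let $g$ be the density of $T$. Since $X=T+h(\mathbf Y-T\mathbf 1)$, the estimator
$$\hat f(x)=g(x-X+T) \tag{12}$$
is unbiased. It is the conditional expectation of the LRDE given $\mathbf Y-T\mathbf 1$, and it costs one evaluation. Its integrated variance is at most
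$$\|g\|_2^2=\frac{\alpha\,\Gamma(d+1/2)}{2\sqrt\pi\,\Gamma(d)}\le\frac{\alpha\sqrt d}{2\sqrt\pi}.$$

**Theorem 3** There are absolute constants $c,d_0>0$ with the following property. For $d\ge d_0$ and every integer $1\le n\le e^{c\sqrt d}$, the minimax MISE over this whole class lies between $c\,\alpha\sqrt d/n$ and $\alpha\sqrt d/(2\sqrt\pi\,n)$.

The proof uses the random monotone formulas of Talagrand (1996), which Belovs and Blais (2016) used for query lower bounds. A related $\sqrt d$ law for the influence of monotone Boolean functions is due to Ron et al. (2012).

*Proof.* The upper bound follows by averaging (12). For the lower bound, a change of unit reduces the problem to $\alpha=1$. Put
$$r=\lfloor d/2\rfloor,\qquad\delta=d^{-1/2},\qquad\lambda=1536,\qquad t=(\lambda+1)\delta .$$
Let $\ell$ be the least integer with $N=2^{\ell-3}\ge256n$. For small $c$ and large $d_0$, we have $t\ell\le1/4$ and $4\ell^2/r\le1/2$.

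Let $m$ be the median of $Y_1$. Given $N$ lists of $\ell$ indices from $\{1,\dots,r\}$, let $R_j$ be the minimum of $Y_i-m$ over list $j$. Define the events
$$\mathcal A_j=\{R_j>R_{j'}\text{ for all }j'\ne j\},\qquad\mathcal B_j=\{R_j>t,\ R_{j'}<-t\text{ for all }j'\ne j\}.$$

First choose each list as a uniform sample without replacement, independently of the others. The density of $Y_1$ is at most 1, so
$$2^{-\ell}\ge\mathbb P[R_j>t]\ge(1/2-t)^\ell\ge2^{-\ell-1}.$$
Condition on list $j$ and on $R_j>t$, and expose another list $j'$ one index at a time. Each index belongs to list $j$ with probability at most $\ell/(r-\ell)\le2\ell/r$. Otherwise its input is fresh. So the conditional probability that $R_{j'}\ge-t$ is at most
$$(1/2+t+2\ell/r)^\ell\le e\,2^{-\ell}.$$
A union bound gives $\mathbb P[\mathcal B_j]\ge2^{-\ell-2}$. We can therefore fix lists for which $\sum_j\mathbb P[\mathcal B_j]\ge1/32$. For these lists, $\mathbb P[\mathcal B_j]\le1/N$ for every $j$.

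Let $T'$ be the logarithm of the average of $e^{Y_i}$ over $i>r$. It is independent of the $R_j$, and $\mathbb E[T'^2]\le3\delta^2$ for large $d$. Let $R_{(1)}\ge R_{(2)}$ be the two largest $R_j$. For independent uniform signs $\omega_j$, define
$$h=\min\Big\{T'+\delta,\ \max\Big\{T',\ R_{(2)},\ \max_{j:\,\omega_j=1}R_j\Big\}\Big\}.$$
This is a max–min expression in members of $\mathcal H(K)$, so it belongs to $\mathcal H(K)$.

Let $h^+$ and $h^-$ be $R_{(1)}$ and $R_{(2)}$ clipped to $[T',T'+\delta]$. On $\mathcal A_j$, the model equals $h^+$ or $h^-$ according to $\omega_j$. Outside all the $\mathcal A_j$, it does not depend on the signs. So an evaluation discloses at most one sign, and $f=f_*+\sum_j\omega_jg_j$ for a fixed $f_*$. Here $2g_j$ is the difference of the densities of $h^+$ and $h^-$ restricted to $\mathcal A_j$.

Test $g_j$ against $\zeta(x)=x\,\mathbb I[|x|\le t]$, for which $\|\zeta\|_2\le t^{3/2}$. When $|T'|\le\lambda\delta$, the difference $\zeta(h^+)-\zeta(h^-)$ is nonnegative, and it equals $\delta$ on $\mathcal B_j$. The complementary event has probability at most $3/\lambda^2$, and there the difference is at least $-2t$. By independence,
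$$2\langle g_j,\zeta\rangle\ge\delta a_j,\qquad a_j=\tfrac12\,\mathbb P[\mathcal B_j]-\tfrac{12}{\lambda}\,\mathbb P[\mathcal A_j].$$

The $\mathcal A_j$ are disjoint, so $\sum_ja_j\ge1/128$. Since also $a_j\le1/(2N)$, at least $N/128\ge2n$ indices have $a_j\ge1/(256N)$. For these indices, $\|g_j\|_2\ge c\,d^{1/4}/N$. Apply Lemma 1(a) to $2n$ of them, with the other signs fixed. As $N\le512n$, the resulting bound is $c\sqrt d/n$. □

## 5 CONCLUSION

For black-box network classes with smooth, rapidly decreasing input densities, the change of variable behind the LRDE is necessary for unbiased density estimation with uniformly bounded variance and cost. The program (1) finds it when it exists. When it does not, and $k>2\beta+1$, the value of the same program determines the best asymptotic MISE up to constants that depend only on $\beta$.

These are worst-case statements over classes with no bound on network size. They do not limit methods that use the code of a particular model. We have not determined the rates for $\rho>0$ and $k\le2\beta+1$, or the exact pointwise rate for $\rho=1$. It would also be useful to treat gradient sets that vary with the input, for which the best change of variable need not be a shift.
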